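# Lazy Online Convex Optimization at the Boundary: Switching Thresholds for Polytopes and Other Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner often pays for every change of its decision, however small. For smooth and strongly convex losses chosen by an oblivious adversary, the best known regret with $S$ switches in $T$ rounds is $\tilde O(T/S^2)$. Sherman and Koren proved this rate optimal for a restricted class of algorithms, which left the true rate open. We show that the answer depends on the shape of the decision set.

Our main result is an algorithm that has regret $O(\log T)$ and makes $O(\log^4T)$ switches on every polytope, wherever the best decision lies. Earlier guarantees required about $\sqrt T$ switches. For losses of condition number $\kappa$ we determine, up to logarithmic factors, the budget at which regret drops from linear to logarithmic. It is $\kappa n$ for the $n$-dimensional cube, $\kappa$ for the Euclidean ball, and $\kappa/\theta^2$ for a thin triangle of angle about $\theta$. In contrast, on the intersection of a cube and a ball in $\mathbb R^3$, every algorithm has regret $\Omega(T/S^2)$, even for squared-distance losses. Our algorithm builds on the decomposition idea behind the local linear optimization oracle of Garber and Hazan.

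## 1 Introduction

Online gradient descent has logarithmic regret on strongly convex losses [9], but it changes its decision on almost every round. In many applications the change itself is expensive: a new model must be validated, a route reconfigured, or a commission paid. *Lazy* online convex optimization asks how much regret is unavoidable when only $S$ changes are allowed in expectation.

For smooth and strongly convex losses in $\mathbb R^n$, Sherman and Koren [14] obtain regret $\tilde O(n^2T/S^2)$; see also [1]. This bound is polylogarithmic only when $S$ is about $\sqrt T$. They also prove an $\Omega(T/S^2)$ lower bound, but only for a restricted class of algorithms. Whether other algorithms can do better remained open.

We show that the boundary of the decision set decides the matter. On every polytope, and on every body with a smooth gauge, polylogarithmically many switches give the same order of regret as unlimited switching. We assume nothing about the position of the best decision, and the leader may enter and leave faces of the set as often as the adversary likes.

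The boundary has a real cost. On the cube it forces a number of switches linear in the dimension, while the ball needs no dependence on the dimension. On the intersection of a cube and a ball it rules out any polynomial improvement on $T/S^2$. Table 1 summarizes the results.

| Decision set | Previous upper bound [14] | Upper bound, this paper | Lower bound, this paper |
|---|---|---|---|
| Any polytope in $\mathbb R^n$ | $n\sqrt T$ | $\kappa n^2\nu^2$ | |
| Polygon, worst case for given $\nu$ | $\sqrt T$ | $\kappa\nu^2$ | $\kappa\nu^2$ |
| Cube in $\mathbb R^n$ | $n\sqrt T$ | $\kappa n$ | $\kappa n$ |
| Ball in $\mathbb R^n$ | $n\sqrt T$ | $\kappa$ | $\kappa$ |
| Cube $\cap$ ball in $\mathbb R^3$ | $\sqrt T$ | | $\sqrt T$ |

*Table 1: Number of switches for polylogarithmic regret, omitting factors polylogarithmic in $T$. The condition numbers $\kappa$ of the losses and $\nu$ of the polytope are defined in Section 2. The previous bounds are shown without their dependence on the loss parameters.*

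### 1.1 Related work

**Online learning with few switches.** Lazy algorithms for linear losses and for experts are due to Kalai and Vempala [11] and to Geulen, Vöcking and Winkler [7]. Altschuler and Talwar [3] treat hard budgets. For convex losses, regret of order $\sqrt T+T/S$ was obtained in [4, 14, 1], and the dependence on the dimension was improved in [2]. For strongly convex losses, recent work [12] still cites the $\tilde O(T/S^2)$ bound.

Other adversaries behave differently. For i.i.d. losses, $O(\log T)$ switches suffice [14]. Against adaptive adversaries the regret is $\Theta(T/\sqrt S)$ for convex losses [5] and $\tilde\Theta(T/S)$ for strongly convex ones [14]. Bounding the total distance moved, as in [16], is a weaker requirement than bounding the number of switches.

**Local decompositions of polytopes.** Early linear rates for conditional gradient methods depended on the location of the optimum [8]. Garber and Hazan [6] removed this dependence through the following observation. Given a convex decomposition of a point into vertices, every nearby point of the polytope can be reached by reassigning a small amount of mass. They used it to build a local linear optimization oracle.

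We use the same observation to lengthen short steps without leaving the feasible set. Our Lemma 6 is a version of their lemma in which one removal of mass serves all nearby points at once. A similar uniform removal appears in [17].

**Other ingredients.** Our rounding is a randomized telescoping sum, as in unbiased multilevel estimation [13]. Averaging fast iterates into slow ones resembles the Lookahead optimizer [18]. Negative movement terms in regret bounds are familiar from optimistic methods [15]. The doubling epochs follow [10]. Our lower bounds repeat random losses over blocks, a standard device in this area [7, 3].

### 1.2 Paper Structure

Section 2 fixes the setting and defines local decompositions. Section 3 states the results informally. Section 4 presents and analyzes the algorithm, given a local decomposition. Section 5 constructs local decompositions, and Section 6 proves the lower bounds.

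## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r(x)$ for the ball of radius $r$ around $x$, and $(\cdot)_+$ for the coordinatewise positive part. The decision set $\mathcal K\subset\mathbb R^n$ is compact and convex, with diameter $D>0$. Euclidean projection onto $\mathcal K$ is denoted by $\Pi$.

**Definition 1.** A differentiable function $f$ is *$(G,\beta,\sigma)$-regular* on $\mathcal K$ if, for all $x,y\in\mathcal K$, we have $\|\nabla f(x)\|\le G$ and
$$\frac\sigma2\|x-y\|^2\le f(x)-f(y)-\nabla f(y)\cdot(x-y)\le\frac\beta2\|x-y\|^2 .$$
We always assume $\sigma>0$. The *condition number* is $\kappa=(\beta+G/D)/\sigma$.

Adding the lower inequalities for $(x,y)$ and $(y,x)$ shows that
$$\sigma D\le 2G. \tag{1}$$

For a polytope $\mathcal P=\{x: A_1x=b_1,\ A_2x\le b_2\}$, we normalize the rows $A_2(j)$ to have unit length. Following [6], let $\xi$ be the smallest positive value of $b_2(j)-A_2(j)\cdot v$ over all rows $j$ and vertices $v$. We put $\nu=D/\xi\ge1$.

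### 2.1 Lazy online convex optimization

An adversary fixes $(G,\beta,\sigma)$-regular losses $f_1,\dots,f_T$ in advance, where $T\ge2$. On round $t$ a randomized learner, who knows $G,\beta,\sigma$, plays $x_t\in\mathcal K$ and then sees $f_t$. Its *regret* is
$$\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$
A *switch* is a round $t<T$ with $x_{t+1}\ne x_t$. An algorithm is *$S$-lazy* for a class of losses if it makes at most $S$ switches in expectation on every sequence from that class.

### 2.2 Rare long steps and local decompositions

Suppose a reference algorithm moves from $y$ to $y+\delta$. A lazy algorithm can instead move to $y+\delta/\Delta$ with probability $\Delta$, and otherwise stay put. The mean is unchanged, so smoothness bounds the extra expected loss by $\beta\|\delta\|^2/(2\Delta)$. We will pay for such second-order terms with a reference algorithm whose regret bound improves when it moves.

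Near the boundary, however, $y+\delta/\Delta$ may be infeasible. Projecting it back creates an error of first order in $\delta$.

The observation of [6] suggests a remedy. All points of a polytope near $y$ have a large part of their decomposition in common. What remains is a small *nonnegative* combination of vertices, and it stays nonnegative under any positive scaling. The next definition isolates this property.

**Definition 2 (Local decomposition).** A *local decomposition* of $\mathcal K$ with parameter $\rho\ge1$ consists of a convex cone $\mathcal C\ni0$ in a normed space $\mathcal E$, and maps
$$\Lambda:\mathcal K\to\mathcal C,\qquad \pi:\mathcal C\to\mathcal K,\qquad \mathrm{core}:\mathcal C\times(0,\infty)\to\mathcal C,$$
such that the following hold for all $x,y\in\mathcal K$, $z\in\mathcal C$ and $r>0$.

1. $\|\Lambda(x)-\Lambda(y)\|_{\mathcal E}\le\rho\|x-y\|$ and $\|z-\mathrm{core}(z,r)\|_{\mathcal E}\le\rho r$.
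2. If $\|x-y\|\le r$ and $z'=z+\Lambda(x)-\Lambda(y)$ lies in $\mathcal C$, then $z'-\mathrm{core}(z,r)\in\mathcal C$.
3. Let $Z=\Lambda(y)+\sum_k\zeta_kw_k$ take values in $\mathcal C$, where the $w_k$ are finitely many fixed vectors and the $\zeta_k$ are independent, bounded, mean-zero scalars. Put $V=\sum_k\mathbb E[\zeta_k^2]\,\|w_k\|_{\mathcal E}^2$. Then
$$\mathbb E\|\pi(Z)-y\|^2\le V\qquad\text{and}\qquad\|\mathbb E\pi(Z)-y\|\le V/D .$$

When the norm of $\mathcal E$ comes from an inner product, $V=\mathbb E\|Z-\Lambda(y)\|_{\mathcal E}^2$. For a regular loss $f$, Property 3 and smoothness give
$$\mathbb Ef(\pi(Z))\le f(y)+\Big(\frac GD+\frac\beta2\Big)V\le f(y)+\sigma\kappa V. \tag{2}$$

## 3 Our Results

**Logarithmic regret with few switches.** Given a local decomposition with parameter $\rho$, we obtain regret $O((G^2/\sigma)\log T)$ with $O(\rho^2\kappa\log^4T)$ switches. The regret bound has no dependence on the dimension or on the shape of the set. We construct local decompositions with:

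- $\rho=2(n+1)\nu$ for any polytope;
- $\rho=2\sqrt n$ for the cube;
- $\rho=7$ for the Euclidean ball.

The result also covers $\ell_1$-regularized losses on a cube.

**Matching thresholds.** For the cube, the ball and thin triangles, a sufficiently small constant times $\rho^2\kappa$ switches forces regret linear in $T$. On these sets our switching bound is therefore optimal up to the factor $\log^4T$. We do not know whether the factor $n^2$ for general polytopes can be improved.

**A set on which $T/S^2$ is optimal.** On $[-1,1]^3\cap\mathbb B_{\sqrt2}(0)$, every $S$-lazy algorithm has regret $\Omega(T/S^2)$ for $1\le S\le\sqrt T/128$. Thus the rate of [14] is optimal among all algorithms when the decision set may be any convex body.

## 4 A Lazy Algorithm with Logarithmic Regret

We divide time into epochs of lengths $N=1,2,4,\dots$, the last of which may be cut short. Each epoch runs Algorithm 1. The first epoch starts from an arbitrary point of $\mathcal K$. Each later epoch starts from the average of the points $y_t$ of the preceding epoch.

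Within an epoch, a point $c_{J+1}$ follows gradient descent, and centers $c_0,\dots,c_J$ track it at finer and finer scales. The vector $\Lambda(c_J)$ is split into one element of $\mathcal C$ per scale. An element that has changed many times is used only with small probability, and is then scaled up to preserve the mean.

> **Algorithm 1: One epoch of lazy gradient descent**
>
> **Input:** a starting point $y_{\rm in}\in\mathcal K$, a length $N$, and a local decomposition with parameter $\rho$.
>
> **Parameters:** $J=\lceil\log_2N\rceil+1$ and $Q=544\rho^2\kappa J$; radii $r_k=2^{-k}D$; weights $a_1=\dots=a_J=1/J$ and $a_{J+1}=1$.
>
> **Initialize:** $c_0,\dots,c_{J+1}\gets y_{\rm in}$. For $k=1,\dots,J$, set $i_k\gets0$ and $\chi_k\gets1$.
>
> **On each round $t$ of the epoch:**
>
> 1. For $k=0,\dots,J$ in order, set $z_k\gets\Lambda(c_k)-\sum_{j<k}w_j$. Set $w_k\gets\mathrm{core}(z_k,r_k)$ if $k<J$, and $w_J\gets z_J$.
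> 2. Play $x_t=\pi\big(w_0+\sum_{k=1}^J\chi_kw_k\big)$.
> 3. Set $y_t\gets c_J$, $g_t\gets\nabla f_t(y_t)$, and $c_{J+1}\gets\Pi\big(c_{J+1}-\frac4{\sigma N}g_t\big)$.
> 4. If $\|c_{J+1}-c_k\|>r_k$ for some $k\in\{1,\dots,J\}$, take the smallest such $k$ and *merge at level $k$*:
>    - Replace each of $c_k,\dots,c_{J+1}$ by their average with weights $a_k,\dots,a_{J+1}$.
>    - For $j=k,\dots,J$, increase $i_j$ by one and put $\Delta=\min\{1,Q/i_j\}$. Independently set $\chi_j\gets1/\Delta$ with probability $\Delta$, and $\chi_j\gets0$ otherwise.

**Theorem 1.** *Suppose $\mathcal K$ has a local decomposition with parameter $\rho$. On any sequence of $(G,\beta,\sigma)$-regular losses, the algorithm plays points of $\mathcal K$, has regret at most*
$$\frac{G^2}{\sigma}\,(4\log_2T+5),$$
*and makes $O(\rho^2\kappa\log^4T)$ switches in expectation. The implied constant is absolute.*

The theorem follows from four lemmas about a single epoch. They all remain valid if the epoch is cut short.

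Since the losses are fixed in advance, the centers, the vectors $w_k$ and the merge times are deterministic. Only the multipliers $\chi_k$ and the plays are random. Let $m_k$ be the number of merges at level $k$ during the epoch, and define the *movement*
$$\mathcal M=\sum_{k=1}^Jm_kr_k^2 .$$

**Lemma 1.** *At the start of each round, all centers lie in $\mathcal K$, and $\|c_l-c_j\|\le r_j$ whenever $0\le j<l\le J+1$.*

*Proof.* This holds initially. Step 3 changes only $c_{J+1}$ and keeps it in $\mathcal K$. If no merge follows, the claim is preserved by the test in Step 4 and by $r_0=D$.

Suppose there is a merge at level $k$, and let $j<k$. Just before the merge, all of $c_k,\dots,c_{J+1}$ lie in the convex set $\mathcal K\cap\mathbb B_{r_j}(c_j)$. For $c_{J+1}$ this follows from the minimality of $k$. Their average lies in the same set. For $k\le j<l$, the merge makes $c_j=c_l$. ∎

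**Lemma 2.** *For every $u\in\mathcal K$, summing over the rounds of the epoch,*
$$\sum_t\big(f_t(y_t)-f_t(u)\big)\le\frac{\sigma N}4\|y_{\rm in}-u\|^2-\frac\sigma2\sum_t\|y_t-u\|^2+\frac{4G^2}\sigma-\frac{\sigma N}{16J}\mathcal M .$$

*Proof.* Consider the nonnegative potential
$$\Psi=\frac{\sigma N}8\sum_{k=1}^{J+1}a_k\|c_k-u\|^2 ,$$
whose initial value is $\frac{\sigma N}4\|y_{\rm in}-u\|^2$. Let $\hat y_t$ be the value of $c_{J+1}$ at the start of round $t$. Projection does not increase the distance to $u$, so Step 3 increases $\Psi$ by at most
$$-g_t\cdot(\hat y_t-u)+\frac{2G^2}{\sigma N}.$$

A merge at level $k$, with weighted average $\bar c$, decreases $\Psi$ by exactly
$$\frac{\sigma N}8\sum_{j=k}^{J+1}a_j\|c_j-\bar c\|^2\ \ge\ \frac{\sigma N}{8J}\big(\|c_k-\bar c\|^2+\|c_{J+1}-\bar c\|^2\big)\ \ge\ \frac{\sigma N}{16J}r_k^2 .$$
Summing these changes gives
$$\sum_tg_t\cdot(\hat y_t-u)\le\frac{\sigma N}4\|y_{\rm in}-u\|^2+\frac{2G^2}\sigma-\frac{\sigma N}{16J}\mathcal M .$$

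By Lemma 1, $\|y_t-\hat y_t\|\le r_J\le D/N$. Replacing $\hat y_t$ by $y_t$ therefore costs at most $GD$ in total, and $GD\le2G^2/\sigma$ by (1). Finally, strong convexity gives
$$f_t(y_t)-f_t(u)\le g_t\cdot(y_t-u)-\frac\sigma2\|y_t-u\|^2.\qquad∎$$

The next lemma handles the boundary.

**Lemma 3.** *On every round the vectors $w_0,\dots,w_J$ are well defined, lie in $\mathcal C$, and sum to $\Lambda(y_t)$. The vector $w_k$ depends only on $c_0,\dots,c_k$. For $k\ge1$ it satisfies $\|w_k\|_{\mathcal E}\le5\rho r_k$.*

*Proof.* We show by induction on $k=0,\dots,J$ that
$$\Lambda(c_l)-\sum_{j<k}w_j\in\mathcal C\qquad\text{for all }l\ge k. \tag{3}$$
The case $k=0$ is immediate. Suppose (3) holds for some $k<J$. Taking $l=k$ shows that $z_k\in\mathcal C$, so $w_k$ is defined and lies in $\mathcal C$. For $l>k$, the vector in (3) equals $z_k+\Lambda(c_l)-\Lambda(c_k)$, and $\|c_l-c_k\|\le r_k$ by Lemma 1. By Property 2, subtracting $w_k$ leaves it in $\mathcal C$. This proves (3) for $k+1$.

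In particular $w_J=z_J\in\mathcal C$. The claims about the sum and about dependence follow from Step 1.

For $k\ge1$ we have
$$z_k=(z_{k-1}-w_{k-1})+\big(\Lambda(c_k)-\Lambda(c_{k-1})\big).$$
Property 1 and Lemma 1 give $\|z_k\|_{\mathcal E}\le2\rho r_{k-1}=4\rho r_k$. Since $\|w_k-z_k\|_{\mathcal E}\le\rho r_k$, the bound follows. ∎

All the $\chi_k$ are nonnegative, so the argument of $\pi$ in Step 2 lies in $\mathcal C$. Hence $x_t\in\mathcal K$.

**Lemma 4.** *Within the epoch, the expected number of switches is at most $J+2JQ(1+\ln N)$, and*
$$\mathbb E\sum_t\big(f_t(x_t)-f_t(y_t)\big)\le\frac{\sigma N}{16J}\mathcal M .$$

*Proof.* Fix a round. The multipliers $\chi_k$ are independent with mean one, and
$$\operatorname{Var}\chi_k\le\frac{i_k}Q\le\frac1Q\sum_{j\le k}m_j .$$
The argument of $\pi$ is $\Lambda(y_t)+\sum_k(\chi_k-1)w_k$. Thus Property 3 applies with
$$V\le\frac{25\rho^2}Q\sum_{k=1}^Jr_k^2\sum_{j\le k}m_j\le\frac{25\rho^2}Q\cdot\frac43\mathcal M\le\frac{34\rho^2}Q\mathcal M .$$
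By (2), the total extra loss is at most $34\rho^2\sigma\kappa N\mathcal M/Q=\sigma N\mathcal M/(16J)$.

By Lemma 3, the term $\chi_kw_k$ can change only when $\chi_k$ is redrawn. Even then it changes only if the old or the new value of $\chi_k$ is nonzero. The term $w_0$ never changes. So the number of switches is at most $J$ plus twice the number of nonzero draws.

Each level is redrawn at most $N$ times, and its $i$-th draw is nonzero with probability at most $Q/i$. The expected number of nonzero draws is therefore at most $JQ(1+\ln N)$. ∎

*Proof of Theorem 1.* Add Lemmas 2 and 4, so that the movement terms cancel. In a complete epoch of length $N$, let $y_{\rm out}$ be the average of the $y_t$. By convexity,
$$\frac\sigma2\sum_t\|y_t-u\|^2\ge\frac{\sigma\cdot2N}4\|y_{\rm out}-u\|^2 .$$
The right-hand side is the first term in the bound for the next epoch, so these terms telescope.

There are at most $\log_2T+1$ epochs. The regret is therefore at most
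$$\frac{\sigma D^2}4+\frac{4G^2}\sigma(\log_2T+1),$$
and (1) gives the stated bound. By Lemma 4, each epoch has $O(\rho^2\kappa\log^3T)$ expected switches. At most one more occurs between consecutive epochs. ∎

If $T$ is known, the switching bound can be made a hard cap. The number of nonzero draws is a sum of independent indicators. Let $m\ge\log_2T$ be the above $O(\rho^2\kappa\log^4T)$ bound on its mean, and stop changing the decision once the count reaches $6m$. By the Chernoff bound this happens with probability at most $2^{-6m}\le1/T$. The regret grows by at most $GD\le2G^2/\sigma$.

## 5 Construction of Local Decompositions

We begin with the cube, where the construction works one coordinate at a time. We then treat arbitrary polytopes and smooth bodies. Translating or rescaling $\mathcal K$ does not change the attainable value of $\rho$.

### 5.1 Construction for the Cube

**Lemma 5.** *The cube $[0,1]^n$ has a local decomposition with $\rho=2\sqrt n$.*

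*Proof.* Take $\mathcal C=\mathbb R^{2n}_+$ with the norm $2\sqrt n\,\|\cdot\|_\infty$, and define
$$\Lambda(y)=(y,\mathbf 1-y),\qquad\mathrm{core}(z,r)=(z-r\mathbf 1)_+,\qquad\pi(u,v)_i=\frac{u_i}{u_i+v_i},$$
with the convention $0/0=0$. Property 1 is immediate. Property 2 holds because $z'\ge0$ and $z'\ge z-r\mathbf 1$.

For Property 3, write $Z=(u,v)$ and $X=\pi(Z)$, and fix a coordinate $i$. The variables $a=u_i-y_i$ and $b=v_i-1+y_i$ have mean zero, and $\mathbb E(a^2+b^2)\le V/(2n)$. From $u_i=(1+a+b)X_i$ we obtain two identities:
$$X_i-y_i=(1-X_i)a-X_ib=a-(a+b)y_i-(a+b)(X_i-y_i).$$
The first gives $(X_i-y_i)^2\le a^2+b^2$. The second then gives
$$|\mathbb EX_i-y_i|\le\sqrt2\,\mathbb E(a^2+b^2)\le V/n .$$
Combining the $n$ coordinates proves both bounds, since $D=\sqrt n$. ∎

### 5.2 Construction for an Arbitrary Polytope

For a general polytope, the weights of a convex decomposition play the role of coordinates, as in [6]. The core removes the same small amount of mass from each vertex in the decomposition.

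**Lemma 6.** *Every polytope $\mathcal P\subset\mathbb R^n$ has a local decomposition with $\rho=2(n+1)\nu$.*

*Proof.* Translate so that $0\in\mathcal P$. Equip $\mathbb R^n\times\mathbb R$ with the norm $\|(x,\tau)\|_{\mathcal E}^2=2\|x\|^2+2D^2\tau^2$, and let
$$\mathcal C=\{(\tau p,\tau):\tau\ge0,\ p\in\mathcal P\}=\{(x,\tau):\tau\ge0,\ A_1x=\tau b_1,\ A_2x\le\tau b_2\}.$$
The two descriptions agree because $\mathcal P$ is bounded. Put $\Lambda(y)=(y,1)$. Let $\pi(x,\tau)=x/\tau$ for $\tau>0$, and $\pi(0)=0$.

By Carathéodory's theorem, each $z\in\mathcal C$ can be written as $\sum_{i=1}^{n+1}\lambda_i\Lambda(v_i)$ with vertices $v_i$ and weights $\lambda_i\ge0$. Choose this representation by any fixed rule, and define
$$\mathrm{core}(z,r)=\sum_{i=1}^{n+1}\Big(\lambda_i-\frac r\xi\Big)_+\Lambda(v_i).$$

*Property 1.* The map $\Lambda$ is $\sqrt2$-Lipschitz, and $\|\Lambda(v_i)\|_{\mathcal E}\le2D$. Hence $\|z-\mathrm{core}(z,r)\|_{\mathcal E}\le2(n+1)Dr/\xi$.

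*Property 2.* Let $w=\mathrm{core}(z,r)$. The vector $z'-w$ satisfies the equality constraints of $\mathcal C$. Its last coordinate equals that of $z-w$, which is nonnegative. It remains to check the linear slack functions
$$s_j(x,\tau)=\tau b_2(j)-A_2(j)\cdot x .$$

If $s_j(w)=0$, then $s_j(z'-w)=s_j(z')\ge0$.

Otherwise some $i$ has both $\lambda_i>r/\xi$ and $s_j(\Lambda(v_i))\ge\xi$. Mass $r/\xi$ was removed from this vertex, so $s_j(z-w)\ge r$. The row $A_2(j)$ has unit length, so $s_j(z'-z)\ge-r$. Again $s_j(z'-w)\ge0$.

*Property 3.* Write $Z=(\tau X,\tau)$ with $X=\pi(Z)$, and put $\delta=\|\tau X-y\|+D|\tau-1|$. Then $\mathbb E\delta^2\le V$. Since $\|X\|\le D$, we have $\|X-y\|\le\delta$, which proves the first bound. Also $\mathbb E[\tau(X-y)]=0$, so
$$\|\mathbb EX-y\|=\big\|\mathbb E[(1-\tau)(X-y)]\big\|\le\mathbb E\delta^2/D\le V/D.\qquad∎$$

To see the connection with [6], write $\mathrm{core}(\Lambda(y),r)=(w,1-\Delta)$. Property 2 says that $\mathcal P\cap\mathbb B_r(y)\subset w+\Delta\mathcal P$. Minimizing a linear function over this small copy of $\mathcal P$ implements a local linear optimization oracle.

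With this construction, a round of Algorithm 1 uses one gradient, one projection and $O(\log T)$ Carathéodory decompositions. The projection and the decompositions take polynomial time given the inequalities that define $\mathcal P$.

### 5.3 Construction for Smooth Bodies

For a set with $0$ in its interior, its gauge is $\|x\|_{\mathcal K}=\inf\{s>0:x\in s\mathcal K\}$.

**Lemma 7.** *Suppose $0\in\operatorname{int}\mathcal K$, $\mathcal K\subset\mathbb B_1(0)$, and $\varphi=\|\cdot\|_{\mathcal K}^2$ is $2\lambda^2$-smooth on $\mathbb R^n$. Then $\mathcal K$ has a local decomposition with $\rho=7\lambda$. In particular, the Euclidean ball has one with $\rho=7$.*

*Proof.* Smoothness at the origin and $\mathcal K\subset\mathbb B_1(0)$ give $\|x\|\le\|x\|_{\mathcal K}\le\lambda\|x\|$. Hence $\lambda\ge1$, the gauge is $\lambda$-Lipschitz, and $\varphi$ is $2\lambda$-Lipschitz on $\mathcal K$.

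Take $\mathcal C=\mathbb R^n\times\mathbb R_+$ with $\|(s,h)\|_{\mathcal E}^2=9(\lambda^2\|s\|^2+h^2)$, and define
$$\Lambda(y)=(y,1-\varphi(y)),\qquad\mathrm{core}((s,h),r)=(s,(h-2\lambda r)_+),\qquad\pi(s,h)=\frac s{\sqrt{\varphi(s)+h}},$$
with $\pi(0)=0$. Property 1 holds because $3\sqrt5\le7$. Property 2 holds because the last coordinate of $z'$ is at least $\max\{0,h-2\lambda r\}$.

For Property 3, write $Z=(s,h)$, $X=\pi(Z)$ and $m=\sqrt{\varphi(s)+h}$. Put
$$a=s-y,\qquad b=h-1+\varphi(y),\qquad\delta^2=\lambda^2\|a\|^2+b^2,$$
so that $V=9\,\mathbb E\delta^2$. We have
$$|m-1|\le\big|m-\sqrt{\varphi(y)+h}\big|+\big|\sqrt{1+b}-1\big|\le\lambda\|a\|+|b|\le\sqrt2\,\delta .$$
Since $X-y=a+(1-m)X$, it follows that $\|X-y\|\le2\lambda\|a\|+|b|\le\sqrt5\,\delta$. This proves the first bound.

Convexity and smoothness give $\mathbb Em^2-1=\mathbb E\varphi(s)-\varphi(y)\in[0,\mathbb E\delta^2]$. Together with $2(m-1)=(m^2-1)-(m-1)^2$, this yields $|\mathbb Em-1|\le\mathbb E\delta^2$. Therefore
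$$\|\mathbb EX-y\|=\big\|\mathbb E[1-m]\,y+\mathbb E[(1-m)(X-y)]\big\|\le(1+\sqrt{10})\,\mathbb E\delta^2\le\frac V2\le\frac VD.\qquad∎$$

### 5.4 Consequences

Combining Theorem 1 with Lemmas 5–7 gives the upper bounds of Table 1.

**Corollary 1.** *Regret at most $(G^2/\sigma)(4\log_2T+5)$ is attainable with the following expected numbers of switches:*

- *$O(\kappa n^2\nu^2\log^4T)$ on any polytope;*
- *$O(\kappa n\log^4T)$ on the cube;*
- *$O(\kappa\log^4T)$ on the Euclidean ball.*

Since the optimum is allowed to lie on the boundary, we can also handle some nonsmooth losses.

**Corollary 2.** *Let $f_1,\dots,f_T$ be $(G,\beta,\sigma)$-regular on $[-1,1]^n$, and let $\lambda\ge0$. For the losses $f_t(x)+\lambda\|x\|_1$, regret $O(\log T)$ is attainable with $O(\log^4T)$ expected switches. The constants depend only on $n,G,\beta,\sigma,\lambda$.*

*Proof.* Run the algorithm on pairs $(u,v)\in[0,1]^{2n}$ with the losses
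$$\tilde f_t(u,v)=f_t(u-v)+\sigma\,u\cdot v+\lambda\,\mathbf 1\cdot(u+v),$$
and play $x=u-v$. These losses are smooth and have bounded gradients. They are $\sigma$-strongly convex because
$$\tfrac12\|u-v\|^2+u\cdot v=\tfrac12\big(\|u\|^2+\|v\|^2\big).$$
They are at least the true losses, with equality at $(u,v)=(x_+,(-x)_+)$. Corollary 1 now applies. ∎

## 6 Lower Bounds

We first show that the factors $\kappa$, $n$ and $\nu^2$ are needed. For $0<\theta\le1/2$, consider the triangle
$$\mathcal P_\theta=\{x\in\mathbb R^2:|x_1|\le\theta x_2,\ x_2\le1\}.$$
It has $D=\sqrt{1+\theta^2}$ and $\xi=2\theta/\sqrt{1+\theta^2}$, so $1/(2\theta)\le\nu\le1/\theta$.

**Theorem 2.** *Let $\kappa\ge36$ and $c=2^{-14}$. In each case below there is a family of $1$-strongly convex losses, with condition number at most $\kappa$, on which every $S$-lazy algorithm has worst-case regret at least $R$, provided that $R\ge1$.*

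1. *The unit ball, with $S\le c\kappa$ and $R=T/\kappa^2$.*
2. *The triangle $\mathcal P_\theta$, with $S\le c\kappa/\theta^2$ and $R=T\theta^4/\kappa^2$.*
3. *The cube $[0,1]^n$ for $n\ge2$, with $S\le c\kappa n$ and $R=T/(n\kappa^2)$.*

Next we give a single set on which the improvement of Corollary 1 is impossible, even with fixed loss parameters.

**Theorem 3.** *Let $\mathcal K=[-1,1]^3\cap\mathbb B_{\sqrt2}(0)$ and $1\le S\le\sqrt T/128$. For the losses $\frac12\|x-z_t\|^2$ with $\|z_t\|\le3$, every $S$-lazy algorithm has worst-case regret at least $2^{-22}\,T/S^2$.*

Both theorems rest on a lemma that limits the value of a single switch.

**Lemma 8.** *Let $h:\mathcal K\to[0,\infty)$, $p\in\mathcal K$ and $\gamma,\epsilon>0$, and let $M\le T$ be a positive integer. Let $g$ be a finitely supported random vector, and put $f(x)=h(x)+g\cdot(x-p)$. Let $\bar g$ be the average of $M$ independent copies of $g$. Suppose that:*

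- *(a) $f(x)\ge-\gamma$ almost surely, for every $x\in\mathcal K$;*
- *(b) $\mathbb E\min\{f(x),\gamma\}\ge0$ for every $x\in\mathcal K$;*
- *(c) some $u\in\mathcal K$, depending on $\bar g$, satisfies $\mathbb E[2h(u)+\bar g\cdot(u-p)]\le-\epsilon$.*

*If $S\le\epsilon M/(4\gamma)$, then every $S$-lazy algorithm has regret at least $\epsilon T/4$ on some sequence consisting of $h$ and realizations of $f$.*

*Proof.* Let $B=\lfloor T/M\rfloor$, so that $T\le2BM$. Use $M$ blocks of $B$ rounds, and repeat an independent copy of $f$ throughout each block. Use $h$ on the remaining rounds.

The first point $x$ played in a block is independent of that block's loss. If the algorithm does not switch within the block, it loses $Bf(x)$. If it does switch, it loses at least $-\gamma B$ by (a). In both cases,
$$\text{loss in the block}+2\gamma B\cdot(\text{switches within the block})\ \ge\ B\min\{f(x),\gamma\}.$$
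By (b) and $h\ge0$, the algorithm's expected total loss is at least $-2\gamma BS\ge-\epsilon BM/2$.

The total loss of $u$ is $Th(u)+BM\,\bar g\cdot(u-p)$. By (c), its expectation is at most $-\epsilon BM$. The regret averaged over the random sequence is thus at least $\epsilon BM/2\ge\epsilon T/4$, so some fixed sequence has at least this regret. ∎

We will use the following standard estimate. Let $Y$ be a sum of independent mean-zero variables, each bounded by one in absolute value, with total variance $v\ge1$. Then $\mathbb EY^4\le3v^2+v\le4v^2$, and Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{v^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt v}2. \tag{4}$$

The next lemma specializes Lemma 8 to a narrow strip. The strip is wide enough for the comparator to profit, but too narrow for a switch to be worth much.

**Lemma 9.** *Let $0<r\le1/16$ and $T\ge(16r)^{-2}$. Let $p\in\mathcal K$, and let $e$ be a unit vector. Suppose that $h$ satisfies*
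$$h(x)\ge\max\{0,\ |e\cdot(x-p)|-4r\}\qquad\text{for all }x\in\mathcal K .$$
*Suppose also that there are points $u_\pm\in\mathcal K$ with $e\cdot(u_\pm-p)=\pm r$ and $h(u_\pm)\le2r^2$. If $S\le1/(2048r)$, then every $S$-lazy algorithm has regret at least $r^2T$ on some sequence of the losses $h(x)$ and $h(x)\pm e\cdot(x-p)$.*

*Proof.* Apply Lemma 8 with $g=\pm e$ equally likely, and with
$$\gamma=4r,\qquad\epsilon=4r^2,\qquad M=\lfloor(16r)^{-2}\rfloor .$$
Condition (a) is assumed.

For (b), consider the two values of $f(x)$. If both are at most $\gamma$, their mean is $h(x)\ge0$. Otherwise one truncated value equals $\gamma$, and the other is at least $-\gamma$.

For (c), choose $u_+$ if $\bar g\cdot e<0$, and $u_-$ otherwise. By (4), $\mathbb E|\bar g\cdot e|\ge1/(2\sqrt M)\ge8r$. The expectation in (c) is therefore at most $4r^2-8r^2=-\epsilon$.

Finally, $M\ge1/(512r^2)$ gives $\epsilon M/(4\gamma)\ge1/(2048r)$. ∎

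*Proof of Theorem 2.* Put $b=\kappa/4\ge9$. In each construction below, $h$ is $1$-strongly convex and $(1+b)$-smooth, $\nabla h(p)=0$, $\|g\|\le1$ and $D\ge1$. We may thus take $G=(1+b)D+1$, and the condition number is at most $2b+3\le\kappa$. In each case $R\ge1$ implies the required lower bound on $T$.

*The ball.* Take $r=1/\kappa$, $p=0$, $e=e_1$, $u_\pm=\pm re_1$, and
$$h(x)=\tfrac12\|x\|^2+\tfrac b2(|x_1|-r)_+^2 .$$
The inequality $s\le\frac b2s^2+\frac1{2b}$ gives $|x_1|\le h(x)+3r$. Lemma 9 applies.

*The triangle.* Take $r=\theta^2/\kappa$, $p=(0,r/\theta)$, $e=e_1$, $u_\pm=(\pm r,r/\theta)$, and
$$h(x)=\tfrac12x_1^2+\tfrac b2(x_2-r/\theta)^2 .$$
For $x\in\mathcal P_\theta$,
$$|x_1|\le r+\theta\Big(x_2-\frac r\theta\Big)\le r+h(x)+\frac{\theta^2}{2b}=h(x)+3r .$$
Lemma 9 applies again.

*The cube.* Here we use Lemma 8 directly. Take $r=1/(nb)$, $p=r\mathbf 1$ and $\gamma=9r$. Let $g=e_I-\frac1n\mathbf 1$, where $I$ is uniform on $\{1,\dots,n\}$. With $w=(x-2r\mathbf 1)_+$, set
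$$h(x)=\tfrac12\|x-p\|^2+\tfrac b2\|w\|^2 .$$
Since $x\ge0$, we have $\|x-p-w\|_\infty\le r$. Also $\|g\|_1\le2$, so
$$-2r-\frac{\|w\|}{\sqrt n}\ \le\ g\cdot(x-p)\ \le\ 2r+w_I .$$
Moreover $\|w\|/\sqrt n\le\frac b4\|w\|^2+r\le h(x)/2+r$. Hence $f(x)\ge h(x)/2-3r$. This proves (a), and it proves (b) when $h(x)\ge6r$.

When $h(x)<6r$, we have $f(x)-\gamma\le w_I-r$. Using $(s-r)_+\le s^2/(4r)$,
$$\mathbb E\min\{f(x),\gamma\}=h(x)-\mathbb E(f(x)-\gamma)_+\ge h(x)-\frac{\|w\|^2}{4rn}=h(x)-\frac b4\|w\|^2\ge0 .$$
So (b) holds in this case too.

For (c), take $M=\lfloor nb^2/36\rfloor\ge2n$. Each $M\bar g_j$ is a centered binomial variable with variance at least $M/(2n)\ge1$. By (4),
$$\mathbb E|\bar g_j|\ge\frac1{3\sqrt{nM}}\ge2r .$$
The point $u=p-r\operatorname{sign}(\bar g)$ lies in $[0,2r]^n$ and has $2h(u)\le nr^2$. Thus (c) holds with $\epsilon=nr^2$.

Finally, $\epsilon M\ge1/72$, so
$$\frac{\epsilon M}{4\gamma}\ge\frac{nb}{2592}\ge c\kappa n\qquad\text{and}\qquad\frac{\epsilon T}4\ge\frac T{n\kappa^2}.\qquad∎$$

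In the set of Theorem 3, an edge of the cube is tangent to the sphere at $(1,1,0)$. Near this point the spherical part of the boundary narrows to a cusp between two facets. The cusp contains a strip as in Lemma 9 for every small width.

*Proof of Theorem 3.* Let $r=1/(2048S)$, so that $r\le1/16$ and $T\ge(16r)^{-2}$. Put $a=1-r$ and $s=\sqrt{2-2a^2}$, and note that $s^2\le4r$. Take
$$p=(a,a,s),\qquad e=\frac{(1,-1,0)}{\sqrt2},\qquad h(x)=\tfrac12\|x-p\|^2-p\cdot(x-p).$$
Then $p\in\mathcal K$, $\|p\|^2=2$ and $p\cdot e=0$. Up to additive constants, the losses of Lemma 9 are $\frac12\|x-z\|^2$ with $z\in\{2p,\,2p+e,\,2p-e\}$. All three choices satisfy $\|z\|\le3$.

Fix $x\in\mathcal K$ and write $d=x-p$. Since $\|x\|\le\|p\|$, we have $p\cdot d\le0$, and so $h(x)\ge0$. The constraints of the cube give $d_1,d_2\le r$, whence
$$|d_1-d_2|\le2r-(d_1+d_2).$$
Furthermore,
$$-a(d_1+d_2)=-p\cdot d+sd_3\le-p\cdot d+\tfrac12d_3^2+\tfrac12s^2\le h(x)+2r .$$
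Because $\sqrt2\,a\ge1$, these inequalities yield
$$|e\cdot d|\le\sqrt2\,r+\frac{h(x)+2r}{\sqrt2\,a}\le h(x)+4r .$$

Now let $u_\pm=\sqrt{1-r^2/2}\;p\pm re$. These points have norm $\sqrt2$ and coordinates in $[0,1]$, so they lie in $\mathcal K$. They satisfy $e\cdot(u_\pm-p)=\pm r$ and
$$h(u_\pm)=4\Big(1-\sqrt{1-r^2/2}\Big)\le2r^2 .$$
Lemma 9 gives regret at least $r^2T=2^{-22}\,T/S^2$. ∎
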